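# Lower bounds for local Hölder exponent estimation for processes with Gaussian trivariate laws

Claude

*Autonomous unpublished manuscript*

Running head: Lower bounds for Hölder exponent estimation

**Abstract:** We ask how well the local Hölder exponent $\gamma$ of a stationary process can be estimated when only its $p$-dimensional laws are known to be Gaussian. We consider a one-parameter family of correlations, with $\gamma$ in a compact subinterval of $(0,1)$, and processes with a fixed finite range of dependence, observed over $[0,T]$ with a small dyadic step $\delta$. The minimax rate is $T^{-1/2}(\ln 1/\delta)^{-3/2}$ for $p=3$, whereas it is $(\delta/T)^{1/2}/\ln(1/\delta)$ for all $p\ge4$. We also construct a geometrically strongly mixing process, with the trivariate laws of the Ornstein–Uhlenbeck process, on which Blanke's quadratic increment estimator with $T_n=n$ and lags $2^{-n}$ attains her almost sure rate $(\ln T_n/T_n)^{1/2}$. Finally, for a continuous record of a finitely dependent process with known $\gamma<3/4$ and a second order term within a fixed factor of $u^\beta$, we find the exact minimax constant for $\beta$ on the scale $1/\ln T$.

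MSC 2020: 62M09, 62C20, 60G17, 60G10

Keywords: Hölder exponent, minimax lower bound, weak Brownian motion, strong mixing.

## 1 Introduction

For Gaussian processes, the estimation of the roughness of sample paths is well understood. Increment-based estimators converge at a polynomial rate in the sampling frequency: see Constantine and Hall (1994), Istas and Lang (1997), Kent and Wood (1997), and Brouste and Fukasawa (2018) for optimality. The theory extends to conditionally Gaussian models (Bennedsen, 2020). Slower minimax rates are known when the process is observed indirectly (Gloter and Hoffmann, 2007; Chong et al., 2024; Bibinger, 2024). Cont and Das (2026) give logarithmic upper bounds in a pathwise setting.

Blanke (2002, 2004) dispenses with Gaussianity and assumes only strong mixing and conditions on the law of a single increment. In the quadratic case, her continuous time statistics and estimator are

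$$
S_{n,\ell}=\frac1{T_n-\ell\delta_n}\int_0^{T_n-\ell\delta_n}\frac{(X_{t+\ell\delta_n}-X_t)^2}{(\ell\delta_n)^{2\gamma}}\,dt,\qquad 
\hat\gamma_n=\gamma+\frac{\ln (S_{n,\ell_2}/S_{n,\ell_1})}{2\ln(\ell_2/\ell_1)},\tag{1.1}
$$

with integers $\ell_2>\ell_1\ge1$. The unknown $\gamma$ cancels in $\hat\gamma_n$. For small enough lags, she obtains the almost sure rate $(\ln T_n/T_n)^{1/2}$. For the second order regularity $\beta$, her rate is at best $1/\ln T_n$.

Unlike the Gaussian rates, the first of these gains nothing from a further decrease of the lag. One might blame the generality of the model, which allows for instance a random volatility, and expect the loss to disappear when increments are exactly Gaussian. We show that it persists even when every *triple* $(X_s,X_t,X_u)$ is exactly Gaussian. Our main result says that, when one tests between two close correlation functions, an octave of scales may then be worth only a bounded number of observations per unit of time. In the Gaussian case the $j$-th octave is worth $2^j$ observations.

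The closest earlier construction that we know is due to Föllmer, Wu and Yor (2000). For every $p$, they build non-Brownian processes with the $p$-dimensional laws of Brownian motion. A lower bound requires something different: we must imitate two *distinct* Gaussian processes by two stationary mixing processes with nearly the *same* law. We know of no earlier result of this kind.

Section 2 states this comparison theorem and a converse. Section 3 deals with the estimation of $\gamma$ and $\beta$. Section 4 discusses the scope of the results, and Section 5 contains the proofs. We work with real processes. The lower bounds extend to $\mathbb R^d$ by adding zero coordinates.

## 2 Preliminary results

Let $r(u)=\int e^{iu\xi}f(\xi)\,d\xi$ be a correlation function and let $V=2(1-r)$ be its variogram. A **$p$-copy** of $r$ is a strictly stationary process with continuous paths whose $p$-dimensional laws are those of the centred Gaussian process with covariance $r$.

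We write $\alpha_X$ for the strong mixing coefficient. The process is G.S.M. if $\alpha_X$ decays geometrically, and $8$-dependent if $\alpha_X(8)=0$. Blanke's moment and bias assumptions involve only bivariate laws, so they hold for a $2$-copy whenever they hold for the Gaussian process.

For $0<\gamma<1$ we use two conditions.

- $(A_\gamma)$: $f(\xi)\ge\lambda(1+|\xi|)^{-1-2\gamma}$ for some $\lambda>0$, and $V(u)=O(|u|^c)$ for some $c>0$.
- $(B_\gamma)$: $C_0^{-1}u^{2\gamma}\le V(u)\le C_0u^{2\gamma}$ and $|V'(u)|\le C_0u^{2\gamma-1}$ on $(0,1]$.

Put $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Theorem 2.1** *Let $r_+,r_-$ satisfy $(A_\gamma)$, let $T\ge1$ and let $\mathbb T\subset[0,T]$. Suppose that $r_+(t-s)-r_-(t-s)=2K(t-s)$ for $s,t\in\mathbb T$, where $K$ is even, vanishes at $0$ and outside $[-\frac12,\frac12]$, and is $C^7$ on $(0,\infty)$. Let $(\eta_j)_{j\ge1}$ be a nonincreasing sequence such that*

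$$
|K^{(l)}(u)|\le\eta_j\,u^{2\gamma-l}\qquad(2^{-j-1}\le u\le2^{-j+1},\quad 0\le l\le7).\tag{2.1}
$$

*There are $c_0,C>0$, depending only on $\gamma$ and $\lambda$, such that if $\sum_j\eta_j^2\le c_0$, then:*

*(a) there exist $3$-copies of $r_+$ and $r_-$ whose laws $P_\pm$ on $\mathbb T$ satisfy*
$$H^2(P_+,P_-)\le CT\sum_j\eta_j^2,$$
*and which are $8$-dependent if $r_\pm$ vanish outside $[-\frac12,\frac12]$;*

*(b) for the two Gaussian processes, $H^2(P_+,P_-)\le CT\sum_j2^j\eta_j^2$.*

Part (b) is of classical type (see Ibragimov and Rozanov, 1978). We include it because it comes from the same proof. The point is the absence of the factor $2^j$ in (a), which has the following converse.

**Theorem 2.2** *Let $r_\pm$ satisfy $(B_\gamma)$ and put $d_j=\ln\big(V_+(2^{-j})/V_-(2^{-j})\big)$, $j\ge1$. For any $8$-dependent $3$-copies of $r_\pm$ and any $T\ge1$, the total variation distance between their laws on $[0,T]$ is at least $1-C/(T\sum_jd_j^2)$, where $C=C(\gamma,C_0)$.*

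When $|d_j|$ and $\eta_j$ are comparable, the two theorems place the threshold of distinguishability at $T\sum_j\eta_j^2\asymp1$.

**Example 2.1:** Fix a nonnegative $C^\infty$ correlation function $w$ vanishing outside $[-\frac12,\frac12]$, and set

$$r_\gamma(u)=w(u)\exp(-|u|^{2\gamma}).$$

Then $V_\gamma(u)\sim2u^{2\gamma}$ as $u\downarrow0$. Conditions $(A_\gamma)$ and $(B_\gamma)$ hold uniformly for $\gamma$ in compact subsets of $(0,1)$; see Section 5.6.

## 3 Estimation of $\gamma$ and $\beta$

### 3.1 The increment estimator

Let $T_{n+1}-T_n\ge a>0$ and $\delta_n\to0$. Let $N_n$ be the number of distinct values among $\lfloor\log_2\delta_i\rfloor$, $i\le n$.

**Theorem 3.1** *Let $r$ be the correlation of a G.S.M. Gaussian process, satisfying $(A_\gamma)$ and $V(u)=O(|u|^{2\gamma})$. There is a G.S.M. $3$-copy of $r$ such that, for all such sequences and all $\ell_1<\ell_2$, the estimator (1.1) satisfies*

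$$\limsup_{n\to\infty}\sqrt{\frac{T_n}{\ln N_n}}\;|\hat\gamma_n-\gamma|>0\quad a.s.$$

**Remarks:**

- Take $r(u)=e^{-|u|}$, $T_n=n$ and $\delta_n=2^{-n}$, so that $N_n=n$. The rate in Theorem 3.2(b) of Blanke (2004) is then attained, logarithm included. Hence the rate in her Theorem 2.1(b), from which it is derived, cannot be improved either.
- For a $4$-copy of $e^{-|u|}$, the variance of $S_{n,\ell}$ has its Gaussian value, which is $O(\delta_n/T_n)$, and the bias is $O(\delta_n)$. With the same sequences, $\hat\gamma_n$ then converges exponentially fast almost surely.

### 3.2 Arbitrary estimators

Given a class of processes and an observation scheme, the **minimax accuracy** for a parameter is the infimum of the numbers $\varepsilon$ for which some estimator has error at most $\varepsilon$ with probability at least $3/4$, for every process in the class.

Fix $0<\gamma_1<\gamma_2<1$ and consider all $8$-dependent $p$-copies of $r_\gamma$, $\gamma\in[\gamma_1,\gamma_2]$. Let $\varepsilon_p(T,\delta)$ be the minimax accuracy for $\gamma$ when $X_{i\delta}$, $0\le i\delta\le T$, is observed.

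**Theorem 3.2** *There is $J_0$ such that, uniformly in $T\ge1$ and $\delta=2^{-J}$ with integer $J\ge J_0$,*

$$
\varepsilon_3(T,\delta)\asymp\frac1{\sqrt T\,(\ln1/\delta)^{3/2}},\qquad 
\varepsilon_p(T,\delta)\asymp\frac{\sqrt\delta}{\sqrt T\,\ln(1/\delta)}\quad(p\ge4).
$$

**Remarks:**

- With $n=2^J$ sampling intervals in $[0,1]$, the rate is $(\ln n)^{-3/2}$ for $p=3$ and $n^{-1/2}/\ln n$ for $p\ge4$. This happens although there is no noise and the correlation is known up to the single parameter $\gamma$.
- If $\delta$ is of the order of a power of $1/T$, no estimator improves uniformly on Blanke's rate by more than a power of $\ln T$, even over $3$-copies.
- For $p=3$, the optimal rate is reached by an estimator that uses only one increment per octave and per unit of time.

### 3.3 Estimation of $\beta$

Fix $0<\gamma<3/4$, $0<\beta_1<\beta_2$ and $\Lambda>1$. Consider the correlations $r$ that vanish outside $[-\frac12,\frac12]$, are $C^2$ on $(0,\infty)$ with $|r''(u)|\le C_1u^{2\gamma-2}$, and satisfy, for some $\beta\in[\beta_1,\beta_2]$,

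$$
V(u)=2u^{2\gamma}\big(1+R(u)\big),\qquad \Lambda^{-1}\le u^{-\beta}R(u)\le\Lambda\quad(0<u\le u_0),\tag{3.1}
$$

with $u^{-\beta}R(u)$ converging as $u\downarrow0$. Let $\varepsilon_p'(T)$ be the minimax accuracy for $\beta$ over all $8$-dependent $p$-copies of these correlations, when the **whole path** on $[0,T]$ is observed.

**Theorem 3.3** *If $C_1$ is large enough and $u_0$ small enough, then*

$$
\lim_{T\to\infty}\varepsilon'_p(T)\ln T=\begin{cases}2\beta_2\ln\Lambda,&p=2,3,\\[2pt] (2\beta_2-1)_+\ln\Lambda,&p\ge4.\end{cases}
$$

Thus the logarithmic rate for $\beta$ in Blanke (2004) cannot be improved uniformly, even with $\gamma$ and the scale known.

## 4 Discussion

### 4.1 Scope of the lower bounds

Theorem 3.1 concerns a specific estimator, while Theorems 3.2 and 3.3 concern all estimators. A finite resolution is needed in Theorem 3.2. Indeed, for a $2$-copy of $r_\gamma$, the Borel–Cantelli lemma gives $\ln|X_{2^{-j}}-X_0|/\ln2^{-j}\to\gamma$ almost surely, so a continuous record determines $\gamma$.

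The lower bound for $\varepsilon_3$ also holds for $\varepsilon_2$, but we do not determine the order of $\varepsilon_2$.

### 4.2 Quadratic variation

A weak Brownian motion of order four has quadratic variation $t$ (Föllmer, Wu and Yor, 2000), and the same variance computation applies to $4$-copies of the Ornstein–Uhlenbeck correlation. For these copies, order four is sharp. If $X$ is the $3$-copy of $e^{-|u|}$ from Theorem 3.1 and $T\ge6$, then

$$
\frac1\delta\int_0^{T-\delta}(X_{t+\delta}-X_t)^2\,dt\tag{4.1}
$$

has no limit in probability as $\delta\to0$, not even a random one. This is checked at the end of Section 5.5.

## 5 Proofs

The positive constants $c,C$ may change from line to line. We write $\mathcal N_\rho$ for the standard bivariate normal law with correlation $\rho$, and $n_\rho$ for its density.

Recall that $H^2$ is subadditive over products, does not increase under Markov kernels, and bounds total variation by $\sqrt2H$. This gives Le Cam's two-point bound (see Tsybakov, 2009): if two members of a class satisfy $H^2\le1/10$, the minimax accuracy is at least half the distance between their parameters.

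### 5.1 A construction of 3-copies

Let $r$ satisfy $(A_\gamma)$. We split off from the Gaussian process a sum of localized terms, whose coefficients can then be made dependent.

**Blocks.** Take a unit Poisson process on $\mathbb R\times(0,\infty)$. For each $t$, mark the abscissa of its lowest point above $[t,t+1]$, and let $\tau$ be the set of marks. This selection rule is borrowed from Schleimer et al. (2003).

The set $\tau$ is stationary and ergodic, with gaps at most $1$. Its trace on $[s,t]$ depends only on the Poisson points above $[s-1,t+1]$. A marked point $(x,y)$ is the lowest one above $[x-\frac12,x]$ or above $[x,x+\frac12]$, so $\tau$ has intensity at most $\int_0^\infty2e^{-y/2}dy=4$. The intervals between consecutive marks are called *blocks*.

**Cells.** At level $j\ge1$, put $h=h_j=2^{-j-4}$. Cut each block, from its left end, into *cells* $I$ of length $h$, the last one possibly shorter. Let $t_I$ be the left end of $I$, and call $W_I=t_I+[-h,36h]$ its *window*.

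Fix a smooth probability density $\phi$ supported in $[-1,1]$. Fix also a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[7,34]$ and supported in $[4,36]$. Set

$$A_I(s)=\frac1{|I|}\int_I\phi\Big(\frac{s-v}h\Big)dv,\qquad B_I(t)=\chi\Big(\frac{t-t_I}h\Big).$$

These two functions have disjoint supports, both contained in $W_I$, and

$$
\sum_{I\text{ of level }j}|I|A_I\equiv h,\qquad\int A_I=h,\qquad 
A_I(s)B_I(s+u)=\begin{cases}A_I(s),&u\in[8h,32h],\\0,&u\notin[2h,37h].\end{cases}\tag{5.1}
$$

**Atoms.** An *atom* is a triple $\nu=(I,k,e)$ with $k\ge0$ an integer and $e\in\{\cos,\sin\}$. With $\sigma_\nu^2=\sigma^2|I|h^{2\gamma-1}(1+k)^{-6}$, define

$$
a_\nu(t)=\sigma_\nu A_I(t)\,e\Big(\frac{\pi k(t-t_I)}{40h}\Big),\qquad b_\nu(t)=\sigma_\nu B_I(t)\,e\Big(\frac{\pi k(t-t_I)}{40h}\Big).
$$

We can fix $\sigma=\sigma(\gamma,\lambda)>0$ so that every finitely supported signed measure $m$ satisfies

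$$
\sum_\nu\big(m(a_\nu)^2+m(b_\nu)^2\big)\le\frac14\iint r(t-s)\,m(ds)\,m(dt).\tag{5.2}
$$

To see this, let $F_h=m*(e^{-|\cdot|/h}/2h)$. For $g=a_\nu$ or $b_\nu$ we have $m(g)=\int F_h(g-h^2g'')$, and therefore
$$m(g)^2\le C\sigma_\nu^2(1+k)^4h\int_{W_I}F_h^2.$$
At each level, $\sum_I|I|1_{W_I}\le38h$. So the left side of (5.2) is at most

$$
C\sigma^2\int|\hat m(\xi)|^2\sum_j\frac{h_j^{1+2\gamma}}{(1+h_j^2\xi^2)^2}\,d\xi\le C\sigma^2\int\frac{|\hat m(\xi)|^2}{(1+|\xi|)^{1+2\gamma}}\,d\xi,
$$

and $(A_\gamma)$ gives (5.2) for small $\sigma$.

**Coefficients.** Let $\rho_\nu\in[-1,1]$ depend only on $j$ and $k$. Given $\tau$, draw pairs $(x_\nu,y_\nu)$, independently for different blocks, by a rule depending only on the length of the block.

A set of times *sees* $x_\nu$ if $a_\nu$ is nonzero at one of these times, and sees $y_\nu$ if $b_\nu$ is. We call the rule *admissible* if, given $\tau$, the variables seen by any three times have the joint law that they would have if the pairs were independent with laws $\mathcal N_{\rho_\nu}$.

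For an admissible rule, put $Y_t=\sum_\nu\big(x_\nu a_\nu(t)+y_\nu b_\nu(t)\big)$. Given $\tau$ and $t$, this is a series of independent Gaussian variables, which converges by (5.2). The conditional covariance of $Y$ is

$$
\Gamma_\tau=\sum_\nu\big(a_\nu\otimes a_\nu+b_\nu\otimes b_\nu+\rho_\nu(a_\nu\otimes b_\nu+b_\nu\otimes a_\nu)\big).
$$

By (5.2), $0\le\Gamma_\tau\le r/2$ as quadratic forms. Given $\tau$, let $G$ be centred Gaussian with covariance $r-\Gamma_\tau$, independent of everything else. Set $X=G+Y$.

**Lemma 5.1** *$X$ has a modification which is a $3$-copy of $r$. If $\alpha$ is the mixing coefficient of the Gaussian process with covariance $r$, then $\alpha_X(u)\le4\pi\alpha(u)$ for $u\ge8$.*

*Proof.* Given $\tau$, the trivariate laws of $X$ are centred Gaussian with covariance $r$. The construction commutes with translations, so $X$ is stationary. Kolmogorov's criterion gives a continuous modification.

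Let $u\ge8$. The windows of one block lie in an interval of length less than $3$. So, given $\tau$, the families $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge u}$ are independent, and the covariance of $G$ across the gap equals $r$. Since $r-\Gamma_\tau\ge r/2$, the maximal linear correlation of $G$ across the gap is at most twice that associated with $r$. For Gaussian families, this correlation lies between the mixing coefficient and $2\pi$ times it (Kolmogorov and Rozanov, 1960). Hence, for $E\in\sigma(X_t,t\le0)$ and $E'\in\sigma(X_t,t\ge u)$,
$$|\mathrm{Cov}(1_E,1_{E'}\mid\tau)|\le4\pi\alpha(u).$$
Finally, $P(E\mid\tau)$ depends only on the Poisson points above $(-\infty,3]$, and $P(E'\mid\tau)$ only on those above $[u-4,\infty)$. These two variables are therefore independent. $\blacksquare$

### 5.2 Carrying a correlation by a small shift

The next lemma produces a pair with law $\mathcal N_{\theta\rho}$, $\theta=\pm1$, in such a way that nearly all information about $\theta$ passes through an auxiliary variable $Z$. Neither coordinate taken alone depends on $Z$.

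**Lemma 5.2** *There are absolute constants $c,C$ with the following property. If $L\ge1$ and $\rho^2L\le c$, there exist laws $\pi_+,\pi_-$ on a space of "types" $\omega$, functions $\mu(\omega),d(\omega)\ge0$, and a Markov kernel $Q(\omega,z;\cdot)$ with values in $\mathbb R^2$, $z\in\mathbb R$, such that:*

*(i) the two marginals of $Q(\omega,z;\cdot)$ do not depend on $z$, nor does $Q$ itself when $\mu(\omega)=0$;*

*(ii) if $\omega\sim\pi_\theta$ and, given $\omega$, $Z\sim N(\theta\mu(\omega),1)$, a pair drawn from $Q(\omega,Z;\cdot)$ has law $\mathcal N_{\theta\rho}$;*

*(iii) $\mu^2\le C\rho^2d$, $\ \int e^{d(\omega)/4}\pi_\theta(d\omega)\le C$, and $H^2(\pi_+,\pi_-)\le C\rho^2e^{-L}$.*

*Proof.* The case $\rho=0$ is trivial, and a reflection reduces $\rho<0$ to $\rho>0$. Put $\rho'=\rho/(1-\rho^2)$, $M=2\sqrt L$ and $B=[-M,M]^2$. Let $A\ge2$ be a large absolute constant, fixed below. Take $c$ so small that $\rho'M\le1/A$. We have

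$$
n_{\theta\rho}=\bar n\,\big(1+\theta\tanh(\rho'xy)\big),\qquad \bar n=n_0\,\frac{\cosh(\rho'xy)}{\sqrt{1-\rho^2}}\,e^{-\rho\rho'(x^2+y^2)/2}.
$$

On $B$, write $m=|x|\wedge|y|$ and $s=\rho'|xy|$. Then $s\le m/A$ and $n_0/2\le\bar n\le2e^mn_0$.

For $(x,y)\in B$ off the axes, put $\mu=2A\rho'(|x|\vee|y|)$. With $Z\sim N(\mu,1)$, define

$$v=P(|Z|>m/2),\qquad b=E(\operatorname{sign}Z\mid|Z|>m/2),\qquad g=1_B\,\bar n\,\frac{\tanh s}b.$$

Then $v\ge c'e^{-m^2/4}$ for an absolute $c'>0$. Since $E(\operatorname{sign}Z\mid|Z|)=\tanh(\mu|Z|)$, we have $b\ge\tanh(As)$. Using $x/(1+x)\le\tanh x\le x$, we obtain

$$
g\le\bar n\min\Big(1,\frac{1+m}A\Big),\qquad\frac gv\le\frac CA\,n_0\,e^{m^2/3}.\tag{5.3}
$$

In particular, both marginals of $g/v$ are at most $C/A$ times the standard normal density.

*Active types.* These are the points $(x,y)\in(0,M]^2$, with density $8g/v$ under both $\pi_\pm$. For them, $\mu$ is as above and $d=(x\vee y)^2$. Let $\zeta$ be a fair sign and let $U,U'$ be uniform on $[-1,1]$, all independent. The kernel chooses with equal probabilities between

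- $(\zeta x,\ \zeta\operatorname{sign}(z)\,y)$ and $(U,U')$, if $|z|>m/2$;
- $(\zeta x,\ U')$ and $(U,\ \zeta y)$, if $|z|\le m/2$.

The marginals are the same in both cases, which gives (i).

If $Z\sim N(\theta\mu,1)$, the first of these four outcomes contributes to the law of the output the density

$$g\,\big(1+\theta b\operatorname{sign}(xy)\big)=g+\theta\,1_B\,\bar n\tanh(\rho'xy).$$

The other three contribute a density $q$ which does not depend on $\theta$ and is supported in $B\cap\{m\le1\}$. The bound on the marginals of $g/v$ gives $q\le Cn_0/A$. By (5.3), we can thus fix $A$ so that $g+q\le\bar n$ on $B$.

*Passive types.* These are the points of a separate copy of $\mathbb R^2$, with density $(\bar n-g-q)1_B+n_{\theta\rho}1_{B^c}$ under $\pi_\theta$. For them $\mu=d=0$, and the kernel returns the point itself.

The contributions add up to $n_{\theta\rho}$. Hence $\pi_\theta$ is a probability and (ii) holds.

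The bound on $\mu^2$ is immediate, and the exponential moment follows from (5.3). Finally, by the Cauchy–Schwarz inequality,

$$
H^2(\pi_+,\pi_-)=\int_{B^c}\bar n\Big(1-\sqrt{1-\tanh^2(\rho'xy)}\Big)\le\rho'^2\int_{B^c}x^2y^2\,\bar n\le C\rho^2e^{-M^2/4}.\qquad\blacksquare
$$

### 5.3 Proof of Theorem 2.1

#### 5.3.1 Expansion of $K$ and proof of part (b)

Choose a smooth $\psi$ supported in $[8,32]$ with $\sum_{j\in\mathbb Z}\psi(2^jv)=1$ for $v>0$. By (2.1) and seven integrations by parts, for $0\le v\le40$,

$$K(h_jv)\psi(v)=\sum_{k\ge0}c_{jk}\cos\frac{\pi kv}{40},\qquad|c_{jk}|\le C\eta_jh_j^{2\gamma}(1+k)^{-7}.$$

Put $\rho_\nu=c_{jk}(1+k)^6\sigma^{-2}h_j^{-2\gamma}$, so that

$$|\rho_\nu|\le C\eta_j/(1+k).\tag{5.4}$$

By (5.1) and the addition formula for the cosine, the sum of $\rho_\nu a_\nu(s)b_\nu(t)$ over the atoms of level $j$ equals $K(t-s)\psi((t-s)/h_j)$. Summing over $j\ge1$ and symmetrizing gives

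$$\sum_\nu\rho_\nu\big(a_\nu(s)b_\nu(t)+b_\nu(s)a_\nu(t)\big)=K(t-s).$$

Apply Section 5.1 to $r_\theta$, with the correlations $\theta\rho_\nu$. On $\mathbb T\times\mathbb T$, the conditional covariance of $G$ then does not depend on $\theta$. It therefore suffices to compare the laws of the coefficients given $\tau$. Only the blocks meeting $[-2,T+1]$ matter, and their expected number is at most $CT$. So it is enough to bound $H^2$ for the coefficients of one block, uniformly in its length.

For (b), take the pairs independent with laws $\mathcal N_{\theta\rho_\nu}$. Then $X$ is Gaussian. A block has at most $2^{j+4}$ cells of level $j$, and $H^2(\mathcal N_\rho,\mathcal N_{-\rho})=1-\sqrt{1-\rho^2}\le\rho^2$. Hence (5.4) gives (b).

#### 5.3.2 Proof of part (a): sharing the auxiliary variables

Since $(\eta_j)$ is nonincreasing, $j\eta_j^2\le c_0$. For small $c_0$, Lemma 5.2 thus applies to each atom of level $j$, with $\rho=\rho_\nu$ and $L=j$.

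Fix a block. Draw the types $\omega_\nu$ independently, write $\mu_\nu=\mu(\omega_\nu)$, and let $D_I$ be the sum of $\mu_\nu^2$ over the atoms of the cell $I$. By (5.4) and (iii),

$$D_I\le C\eta_j^2U_I,\qquad Ee^{U_I/4}\le C.\tag{5.5}$$

Here $U_I$ is the average of the $d(\omega_\nu)$ over the atoms of $I$, with weights proportional to $(1+k)^{-2}$, and the second bound follows from Jensen's inequality. The variables $U_I$ are independent.

We now make a greedy colouring. Go through the cells level by level, and from left to right within a level. Give to $I$ the leftmost subset of $[0,\infty)$ of measure $D_I$ that avoids the sets already given to cells whose windows meet $W_I$. Divide this subset among the atoms of $I$, so that $\nu$ receives a set $E_\nu$ of measure $\mu_\nu^2$. Then *distinct atoms of the block whose windows meet receive disjoint sets.*

Let $\mathcal V(I)$ be the set of cells of the block whose level is at most that of $I$ and whose windows meet $W_I$. It contains at most $75$ cells of each level. All the sets $E_\nu$ lie in $[0,\Theta]$, where

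$$\Theta=\sup_I\sum_{I'\in\mathcal V(I)}D_{I'}.$$

Let $\mathsf B$ be a Brownian motion with drift $\theta$, independent of the types. Put $Z_\nu=\mu_\nu^{-1}\int_{E_\nu}d\mathsf B$, or $Z_\nu=0$ if $\mu_\nu=0$. Given the types and $\mathsf B$, draw the pairs independently from the kernels $Q(\omega_\nu,Z_\nu;\cdot)$.

*This rule is admissible.* Fix three times, and call an atom *complete* if they see both of its variables. The window of a complete atom contains two of the three times. Any two pairs chosen from three times have a common element. Hence the windows of any two complete atoms meet, and their sets $E_\nu$ are disjoint.

Given the types, the variables $Z_\nu$ of the complete atoms with $\mu_\nu>0$ are therefore independent, with laws $N(\theta\mu_\nu,1)$. An atom that is not complete has at most one variable seen. By (i), the law of this variable given the types and $\mathsf B$ depends only on $\omega_\nu$.

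So, given the types, the seen parts of different atoms are independent, and the law of each depends only on its own type. As the types are independent, admissibility follows from (ii). Lemma 5.1 now provides the two $3$-copies and the assertion on $8$-dependence.

#### 5.3.3 Evaluation of $E\Theta$

Let $M_m$ be the maximum of $\sum_{I'\in\mathcal V(I)}U_{I'}$ over the cells $I$ of level at most $m$. There are at most $2^{m+5}$ such sums, each with at most $75m$ independent terms. By (5.5),

$$EM_m\le4\ln Ee^{M_m/4}\le4\ln\big(2^{m+5}C^{75m}\big)\le Cm.$$

The window of a cell is contained in the window of each coarser cell containing it. Hence, for *every* $I$, the sum of $U_{I'}$ over the cells of $\mathcal V(I)$ of level at most $m$ is at most $M_m$. Writing $\eta_j^2=\sum_{m\ge j}(\eta_m^2-\eta_{m+1}^2)$ in (5.5), we get, for both values of $\theta$,

$$E_\theta\Theta\le C\sum_m(\eta_m^2-\eta_{m+1}^2)\,E_\theta M_m\le C\sum_m\eta_m^2.$$

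The coefficients of the block are obtained from the types and $(\mathsf B_t)_{t\le\Theta}$ by a kernel that does not depend on $\theta$. Given the types, the Hellinger affinity between the two laws of $(\mathsf B_t)_{t\le\Theta}$ is $e^{-\Theta/2}\ge1-\Theta/2$. Thus $H^2$ for one block is at most

$$
\sum_\nu H^2(\pi_{+,\nu},\pi_{-,\nu})+\frac{E_+\Theta+E_-\Theta}4\le C\sum_j2^je^{-j}\eta_j^2+C\sum_j\eta_j^2\le C\sum_j\eta_j^2.\qquad\blacksquare
$$

### 5.4 Proof of Theorem 2.2

Let $X$ be an $8$-dependent $3$-copy of a correlation satisfying $(B_\gamma)$. For $0<v\le u/2\le1/2$, the covariance of $X_u-X_0$ and $X_v-X_0$ is $\frac12\big(V(u)+V(v)-V(u-v)\big)$. Their correlation is therefore at most $C(v/u)^{\gamma\wedge(1-\gamma)}$ in absolute value.

These increments involve only three times, so they are jointly Gaussian. Gebelein's (1941) inequality states that $|\mathrm{Cov}(g(x),g(y))|\le|\rho|\operatorname{Var}g(x)$ under $\mathcal N_\rho$. Apply it to $g=\ln|\cdot|$. For any real weights $c_j$, the statistic

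$$\bar U=\frac1{\lfloor T\rfloor}\sum_{i=0}^{\lfloor T\rfloor-1}\sum_{j=1}^Jc_j\ln|X_{i+2^{-j}}-X_i|$$

then satisfies, by $8$-dependence,

$$
E\bar U=\sum_{j\le J}c_j\Big(\tfrac12\ln V(2^{-j})+E\ln|X_0|\Big),\qquad\operatorname{Var}\bar U\le\frac CT\sum_{j\le J}c_j^2.\tag{5.6}
$$

With $c_j=d_j$, the means under the two hypotheses differ by $\frac12\sum_{j\le J}d_j^2$. Apply Chebyshev's inequality at their midpoint and let $J\to\infty$. $\blacksquare$

### 5.5 Proof of Theorem 3.1

**The process.** We use Section 5.1 with all $\rho_\nu=0$. In each block and at each level, number the cells from the left. Group the atoms $(I,0,\cos)$ into *families* $F$ according to this number modulo $40$. Let $|F|\le1$ be the total length of the cells of $F$.

Give independent fair signs $\zeta_F$ to the families. For $\nu\in F$, set
$$(x_\nu,y_\nu)=\big(\xi_\nu,\ \zeta_F\operatorname{sign}(\xi_\nu)|\xi_\nu'|\big),$$
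and for all other atoms set $(x_\nu,y_\nu)=(\xi_\nu,\xi'_\nu)$. Here all $\xi_\nu,\xi_\nu'$ are independent and standard normal.

Each pair has law $\mathcal N_0$, and each single variable is standard normal given the signs. The windows within a family are disjoint, so three times make at most one atom per family complete. The rule is therefore admissible, and Lemma 5.1 gives a G.S.M. $3$-copy $X$.

**Conditional moments.** Let $\mathcal G$ be generated by $\tau$ and the signs. Given $\mathcal G$, each of $G$, $\sum x_\nu a_\nu$ and $\sum y_\nu b_\nu$ is Gaussian, with increments over lag $u$ of variance at most $V(u)$. As in Lemma 5.1, the conditional mixing coefficient of $X$ is at most $4\pi\alpha(u)$ for $u\ge8$. Davydov's (1968) inequality, $|\mathrm{Cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$, yields for large $n$

$$E(S_{n,\ell}\mid\mathcal G)\le C,\qquad\operatorname{Var}(S_{n,\ell}\mid\mathcal G)\le C/T_n.\tag{5.7}$$

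Since $E(x_\nu y_\nu\mid\mathcal G)=2\zeta_F/\pi$ for $\nu\in F$, we also have, for $u>0$,

$$
E\big((X_{t+u}-X_t)^2\mid\mathcal G\big)=V(u)-\frac4\pi\sum_F\zeta_F\sum_{\nu\in F}a_\nu(t)b_\nu(t+u).\tag{5.8}
$$

Only the levels with $2h\le u\le37h$ contribute. By (5.1), the integral $\int a_\nu(t)b_\nu(t+u)\,dt$ lies in $[0,\sigma^2|I|h^{2\gamma}]$, and it equals the upper value if $8h\le u\le32h$.

Put $\Delta_n=S_{n,\ell_2}-S_{n,\ell_1}$. By (5.8),
$$E(\Delta_n\mid\mathcal G)=E\Delta_n+\sum_Fc_{nF}\zeta_F,$$
a finite sum whose coefficients depend only on $\tau$. Consider the families of the level with $8h\le\ell_1\delta_n<16h$ whose blocks lie in $[1,T_n-2]$. As $\ell_1^{-2\gamma}>\ell_2^{-2\gamma}$, they satisfy $c_{nF}\ge c|F|/T_n$ for large $n$.

Their lengths sum to at least $T_n-5$. By the ergodic theorem, their number is almost surely at most $200T_n$ for large $n$. So at least $T_n/3$ of them have $|F|\ge1/400$, and hence $c_{nF}\ge c/T_n$.

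**Deviations.** We use a standard grouping argument for Rademacher sums. For an integer $1\le q\le T_n/12$, split these families into $q$ groups of at least $T_n/(4q)$ members. By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation with probability at least $3/32>e^{-3}$. The sum over the remaining families is symmetric, and we may choose the direction of the deviation to agree with the sign of $E\Delta_n$. Hence

$$P\Big(|E(\Delta_n\mid\mathcal G)|\ge c\sqrt{q/T_n}\ \Big|\ \tau\Big)\ge\tfrac12e^{-3q}.$$

Let $n_i$ be the first $n$ with $N_n=i$, and take $q=\lfloor\frac13\ln i\rfloor$. This is allowed for large $i$, because $i\le n_i\le CT_{n_i}$. The corresponding events have conditional probabilities at least $1/(2i)$.

The integers $\lfloor\log_2\delta_{n_i}\rfloor$ are distinct. Sort the indices $i$ by the residues of these integers modulo a large fixed integer. Within a class, the events involve disjoint sets of levels, so they are independent given $\tau$. For at least one class, $\sum1/i$ diverges. The second Borel–Cantelli lemma gives, almost surely,

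$$|E(\Delta_n\mid\mathcal G)|\ge c\sqrt{\ln N_n/T_n}\quad\text{for infinitely many }n.$$

This subsequence is $\mathcal G$-measurable and $N_n\to\infty$. By (5.7), along it the conditional probability of the event
$$\Big\{|\Delta_n|\ge\tfrac c2\sqrt{\ln N_n/T_n},\quad S_{n,\ell_1}\vee S_{n,\ell_2}\le2C\Big\}$$
tends to $1$. These events therefore occur infinitely often almost surely. The result follows from (1.1) and $|\ln(x/y)|\ge|x-y|/(x\vee y)$. $\blacksquare$

**The assertion of Section 4.2.** The variables (4.1) are bounded in $L^4$. If they converged in probability, their centred conditional expectations given $\mathcal G$ would converge in $L^2$. By (5.8), these are Rademacher sums, and they are orthogonal when the lags differ by a factor greater than $19$. The preceding computation and the Cauchy–Schwarz inequality bound their variance given $\tau$ from below by $c(T)$ divided by the number of blocks meeting $[0,T]$. Their norms thus stay away from $0$, which rules out convergence. $\blacksquare$

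### 5.6 Proof of Theorem 3.2

**The model.** Uniformly for $\gamma\in[\gamma_1,\gamma_2]$, differentiation gives $(B_\gamma)$ and, for $0<u\le1$ and $0\le l\le7$,

$$|r_\gamma^{(4)}(u)|\le Cu^{2\gamma-4},\qquad|\partial_u^l\partial_\gamma r_\gamma(u)|\le Cu^{2\gamma-l}(1+|\ln u|).\tag{5.9}$$

Moreover $\partial_\gamma V_\gamma\le0$, and $\partial_\gamma V_\gamma(u)\sim4u^{2\gamma}\ln u$ uniformly as $u\downarrow0$.

To check $(A_\gamma)$, write the symmetric $2\gamma$-stable law as the convolution of its parts with jumps smaller and larger than $1$. The first part has uniformly bounded variance. In the second, keep only the term with exactly one jump. This bounds the stable density below by $c|\xi|^{-1-2\gamma}$ for large $|\xi|$, and unimodality handles bounded $\xi$. Convolution with the spectral density of $w$ preserves a bound of the form $(A_\gamma)$.

**Lower bounds.** Let $\chi_0$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take

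$$r_+=r_{\gamma_2},\qquad r_-=r_{\gamma_2-\Delta},\qquad K(u)=\tfrac12(r_+-r_-)(u)\big(1-\chi_0(2u/\delta)\big).$$

Both correlations satisfy $(A_{\gamma_2})$ with a fixed $\lambda$, and $r_+-r_-=2K$ at all multiples of $\delta$. If $\Delta J\le1$, then (5.9) gives (2.1) for the exponent $\gamma_2$, with $\eta_j=C\Delta J$ for $j\le J+1$ and $\eta_j=0$ afterwards.

Theorem 2.1 yields $H^2\le CT\Delta^2J^3$ for suitable $3$-copies, and $H^2\le CT\Delta^2J^2/\delta$ for the Gaussian processes. Choose respectively $\Delta=cT^{-1/2}J^{-3/2}$ and $\Delta=c(\delta/T)^{1/2}/J$. For small $c$, we have $\Delta\le\gamma_2-\gamma_1$, $\Delta J\le1$, $\sum\eta_j^2\le c_0$ and $H^2\le1/10$. The two-point bound gives both lower bounds.

**Upper bound for $p=3$.** Take $c_j=1$ in (5.6). Then $\Psi(\gamma)=E\bar U$ is a known function, with $\Psi'\le-cJ^2$ for large $J$. Let $\tilde\gamma$ minimize $|\Psi(\cdot)-\bar U|$ over $[\gamma_1,\gamma_2]$. We have
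$$|\tilde\gamma-\gamma|\le CJ^{-2}|\bar U-\Psi(\gamma)|,\qquad\operatorname{Var}\bar U\le CJ/T,$$
and Chebyshev's inequality gives the bound.

**Upper bound for $p\ge4$.** Let $\bar D$ be the mean of the squares of the observed second differences $D_i=X_{(i+2)\delta}-2X_{(i+1)\delta}+X_{i\delta}$. Its expectation $v(\gamma)=4V_\gamma(\delta)-V_\gamma(2\delta)$ satisfies $v\asymp\delta^{2\gamma}$ and $(\ln v)'\le-cJ$ for large $J$.

Every monomial in $\bar D^2$ involves at most four times, so $\operatorname{Var}\bar D$ has its Gaussian value. By (5.9), $|\mathrm{Cov}(D_0,D_i)|\le C\delta^{2\gamma}(1+i)^{2\gamma-4}$. Hence $\operatorname{Var}(\bar D/v)\le C\delta/T$. Minimizing $|\ln v(\cdot)-\ln\bar D|$ gives the required accuracy. $\blacksquare$

### 5.7 Proof of Theorem 3.3

Put $\kappa(\beta)=2\beta$ if $p\in\{2,3\}$, and $\kappa(\beta)=(2\beta-1)_+$ if $p\ge4$.

#### 5.7.1 Upper bound

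Let $\kappa'>\kappa(\beta_2)$ and $\delta=T^{-1/\kappa'}$. Let $\hat V$ be the mean of $(X_{(i+1)\delta}-X_{i\delta})^2$ over the grid in $[0,T]$.

For $p\ge2$, finite dependence gives $\operatorname{Var}(\hat V/V(\delta))\le C/T$. For $p\ge4$, the variance has its Gaussian value. The correlation between increments $i$ steps apart is $O((1+i)^{2\gamma-2})$, which is square summable because $\gamma<3/4$. The bound then becomes $C\delta/T$.

Put $\hat R=\hat V/(2\delta^{2\gamma})-1$. As $R(\delta)\ge\delta^{\beta_2}/\Lambda$, in both cases $\hat R/R(\delta)\to1$ in probability, uniformly over the class. By (3.1), the estimator $\hat\beta=\ln|\hat R|/\ln\delta$ satisfies

$$|\hat\beta-\beta|\le\frac{\kappa'(\ln\Lambda+o_P(1))}{\ln T}$$

uniformly. Let $\kappa'\downarrow\kappa(\beta_2)$.

#### 5.7.2 Lower bound

We may assume $\kappa(\beta_2)>0$. Choose $\beta\in(\beta_1,\beta_2)$ and $0<\kappa'<\kappa(\beta)$. Set $\delta=T^{-1/\kappa'}$ and $\varepsilon=\ln\Lambda/\ln(1/\delta)$. We change the exponent only below the scale $\delta$, as is customary in lower bounds for tail indices (Hall and Welsh, 1984).

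Fix a smooth $\Phi$ with $0\le\Phi'\le1$, $\Phi(x)=x$ for $x\le-1$ and $\Phi(x)=0$ for $x\ge1$. Let

$$R_\pm(u)=u^\beta\exp\big(\pm\varepsilon\,\Phi(\ln(u/\delta))\big).$$

For large $T$, the function $\Phi(\ln(u/\delta))-\ln u$ is nonincreasing on $(0,1]$, equals $\ln(1/\delta)$ near $0$, and vanishes at $1$. So $R_\pm(u)/u^{\beta\pm\varepsilon}$ lies in $[\Lambda^{-1},\Lambda]$ and is constant near $0$.

Define $r_\pm=r_\gamma-g_\pm$, where

$$g_\pm(u)=\chi_0(u/u_0)\Big(r_\gamma(u)-1+|u|^{2\gamma}+|u|^{2\gamma}R_\pm(|u|)\Big).$$

For $l\le4$ and $u>0$ we have $|g_\pm^{(l)}(u)|\le\epsilon_0u^{2\gamma-l}$, with $\epsilon_0=Cu_0^{\min(2\gamma,\,2-2\gamma,\,\beta_1)}$. Here $C$ does not depend on $\beta$ or $T$, provided that $T$ is large enough and in particular $\beta\pm\varepsilon\in[\beta_1,\beta_2]$. Decomposing $g_\pm$ with the dyadic partition $\psi$ gives

$$|\hat g_\pm(\xi)|\le C\epsilon_0\sum_jh_j^{1+2\gamma}(1+h_j|\xi|)^{-4}\le C\epsilon_0(1+|\xi|)^{-1-2\gamma}.$$

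For small $u_0$, the functions $r_\pm$ are therefore correlations satisfying $(A_\gamma)$ with a fixed $\lambda$. For large $C_1$, they belong to the class, with parameters $\beta\pm\varepsilon$.

The function $K=(r_+-r_-)/2$ vanishes for $|u|\ge e\delta$. It satisfies (2.1) with

$$\eta_j=C\delta^\beta\min\big(1,(2^{-j}/\delta)^{\beta-\varepsilon}\big),$$

and $\sum_j\eta_j^2\to0$ as $T\to\infty$. We apply Theorem 2.1 with $\mathbb T=[0,T]$.

- If $p\le3$, part (a) gives $H^2\le CT\delta^{2\beta}\ln(1/\delta)\to0$.
- If $p\ge4$, then $\beta>1/2$, and part (b) gives $H^2\le CT\delta^{2\beta-1}\to0$.

Hence $\varepsilon'_p(T)\ge\varepsilon=\kappa'\ln\Lambda/\ln T$ for large $T$. Let $\kappa'\uparrow\kappa(\beta)$, and then $\beta\uparrow\beta_2$. $\blacksquare$
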